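# How Fast Can Appraisals Vanish? Projection Constants in the Homophily and Influence Models of Social Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two social balance models of Mei, Cisneros-Velarde, Chen, Friedkin and Bullo, the strongest appraisal in a group never increases. We ask how quickly it can decrease when the initial appraisal matrix has rank at most $k$. For the influence-based model with $n$ agents, on its domain of row-scaled symmetric matrices, the largest asymptotic decay factor per step equals the largest projection constant of a subspace of $\ell_\infty^n$ of dimension at most $k$. This holds for all $k$ and $n$. For the homophily-based model, the supremum over group sizes equals the maximal absolute projection constant $\lambda(k)$ for all sufficiently large $k$ and for $k=1,2,3,7,23$. For the finitely many other ranks we give two-sided bounds. The method also gives the exact answer for a related appraisal–opinion model with any number of issues. Finally, under homophily with independent standard Gaussian initial appraisals, all appraisals eventually have magnitude at most $e^{-c\log^2 n}$, with high probability.

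## 1 Introduction

**Motivation and problem description.** Mei et al. [1] introduced two discrete-time models, driven by homophily and by influence, in which a signed appraisal network evolves towards Heider's social balance [2]. Their solutions are bounded, and a solution becomes balanced exactly when its appraisals stay away from zero asymptotically. Since the models impose no external scale, the strength of the surviving appraisals is one of their predictions.

That strength can be lost entirely. Suppose three agents each have self-appraisal $2$ and appraise the other two at $-1$. Then both models give $X(t)=(3/4)^tX(0)$. This matrix has rank two. Can any other rank-two network, however large or irregular, fade faster? What is the limit in rank $k$?

**Literature review.** The question does not arise in the continuous-time models [3–5], whose appraisals blow up or saturate at a prescribed bound. Paper [1] proves that the max norm is nonincreasing, and bounds appraisals from below once balance has been reached. Later work couples homophily with opinions [6] and constructs unbalanced equilibria of a gradient flow from tight frames [7]; see [8] for a survey. We know of no published sharp bound on decay in the models of [1] or [6].

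Projection constants go back to Grünbaum [9], whose conjecture $\lambda(2)=4/3$ was proved by Chalmers and Lewicki [11]. Deręgowska and Lewandowska [12], building on Bukh and Cox [13], determined $\lambda(3)$, $\lambda(7)$ and $\lambda(23)$. König [14] showed that the bound $\lambda(k)\le\sqrt k$ is asymptotically best possible. These constants were recently linked to extremal graph eigenvalues [16].

We borrow three ideas. Splitting the vectors of a frame to equalize weights appears in [12, 15]. Dominating a semidefinite matrix by a diagonal one underlies the relaxations in [17, 18]. Lemma 2.2(iii) adapts a construction of Wocjan and Beth [19].

**Contributions.** Our upper bounds on decay cover every solution, with no assumption on its long-run behavior.

First, for the homophily-based model in rank at most $k$, the supremum of the decay factors over all group sizes is $\lambda(k)$ for all large $k$ and for $k=1,2,3,7,23$. In particular, no rank-two network fades asymptotically faster than the three hostile agents. For the remaining ranks we obtain only bounds.

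Second, for the influence-based model with row-scaled symmetric initial conditions, we identify the largest decay factor for every rank and group size. Neither identification requires knowing the numerical values of the projection constants in large rank. Both proofs bound the final appraisals from below in terms of the time spent unbalanced.

Third, we solve the same problem, over all group sizes, for the model of [6]. We also show that under homophily a severe loss of intensity is typical for Gaussian initial appraisals.

**Organization.** Section 2 collects notation and facts on projection constants. Sections 3 and 4 treat the two models. Section 5 gives further results, and Section 6 concludes.

## 2 Notations and basic concepts

**Notations.** We write $|X|$ for the entrywise absolute value, $X_{i*}$ for row $i$, and $\mathbf 1$ for the all-ones vector. The max, spectral and Frobenius norms are $|X|_{\max}$, $\|X\|$ and $\|X\|_F$. The symbol $\preceq$ denotes the semidefinite order. "Projection" means real orthogonal projection. We use the Löwner–Heinz inequality: $0\preceq A\preceq B$ implies $A^p\preceq B^p$ for $0<p\le1$.

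As in [1], $\mathcal S_{\text{nz-row}}$ is the set of $n\times n$ matrices with no zero row. The set $\mathcal S^+_{\text{rs-symm}}$ consists of the matrices $X$ with positive diagonal such that $\operatorname{diag}(\gamma)X$ is symmetric for some positive vector $\gamma$.

**Appraisal matrices and their decay.** The entry $X_{ij}$ is agent $i$'s appraisal of agent $j$. The matrix is *balanced* if $\operatorname{sign}X=bb^\top$ for some $b\in\{\pm1\}^n$. It has rank at most $k$ when agents judge one another linearly on $k$ traits. Both models preserve rank on their domains.

**Definition 2.1 (Decay factor and balance time).** The *decay factor* of a solution is $\limsup_{t\to\infty}|X(t)|_{\max}^{-1/t}$. Its *balance time* $t_b\le\infty$ is the first time at which $X(t)$ is balanced.

From [1] we use the following facts for both models. Solutions exist for all time and $|X(t)|_{\max}$ is nonincreasing. If $t_b<\infty$, the solution stays balanced and converges.

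**Projection constants.** Define
$$\lambda(k,n)=\max\{\|\,|P|\,\| : P\text{ an }n\times n\text{ projection of rank}\le k\},\qquad \lambda(k)=\sup_n\lambda(k,n).$$
By the Chalmers–Lewicki formula ([10]; see [12, Theorem 1.1]), $\lambda(k,n)$ is the largest relative projection constant of a subspace of $\ell_\infty^n$ of dimension at most $k$. Thus $\lambda(k)$ is the maximal absolute projection constant. Theorems 2.3 and 2.4 of [12] give the following bound, first stated by König and Tomczak-Jaegermann:
$$\lambda(k)\le\delta(k):=\sqrt{k+2}-\frac{2}{1+\sqrt{k+2}}.\tag{1}$$
Equality holds for $k=1,2,3,7,23$, with values $1,\ \frac43,\ \frac{1+\sqrt5}{2},\ \frac52,\ \frac{14}3$.

Let $P=UU^\top$, where $U^\top U=I$ and $U$ has rows $u_i^\top$. *Splitting* replaces each $u_i$ by $m_i$ copies of $u_i/\sqrt{m_i}$. The result is a projection with the same rank and the same value of $\|\,|P|\,\|$. Eigenvectors of $|P|$ split by the same rule.

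**Lemma 2.2 (Properties of projection constants).** Let $k\ge1$.

(i) If $0\preceq A\preceq I_n$ has rank at most $k$, then $\|\,|A|\,\|\le\sum_{j=0}^kp_j\lambda(j,n)$ for a probability vector $p$ with $\sum_j jp_j=\operatorname{tr}A$.

(ii) For $0\le j\le k$, we have $\lambda(j)\le\lambda(k)-\dfrac{k-j}{4\lambda(k)}$.

(iii) We have $\lambda(k)\le\sqrt k$, and $\lambda(k)/\sqrt k\to1$ as $k\to\infty$.

*Proof.* (i) The spectral theorem gives $A=\sum_j p_jP_j$ with $P_j$ a projection of rank $j$. Then $|A|\le\sum_j p_j|P_j|$ entrywise.

(ii) Let $P\ne0$ be a projection, let $L=\|\,|P|\,\|\ge1$, and let $v\ge0$ be a unit vector with $v^\top|P|v=L$. Put
$$p=\tfrac1{2L},\qquad a=\big(\sqrt{1-p},\sqrt{p/2},\sqrt{p/2}\big)^\top,\qquad b=(0,1,-1)^\top/\sqrt2 .$$
Then $P'=P\otimes aa^\top+vv^\top\otimes bb^\top$ is a projection of rank one higher. Test $|P'|$ on the unit vector $v\otimes a$. The entries involving the first coordinate of $\mathbb R^3$ contribute $(1-p^2)L$. The other entries are $\frac p2P_{il}\pm\frac12v_iv_l$, twice with each sign, and contribute at least $p$. The total is at least $L+1/(4L)$.

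Hence $\lambda(j+1)-\lambda(j)\ge1/(4\lambda(k))$ for $1\le j<k$. This also holds for $j=0$, and summing gives (ii).

(iii) The upper bound follows from $\|\,|P|\,\|\le\|P\|_F$. Let $q$ be an odd prime with quadratic character $\chi$. The $q\times q$ matrix with entries $\chi(a-b)/\sqrt q+1/q$ is orthogonal, and its columns have $\ell_1$-norm at least $(q-1)/\sqrt q$.

Place its $q$ rows on each affine line of $\mathbb F_q^2$. This gives $n=q^2(q+1)$ vectors, which form $q+1$ orthonormal bases of $\mathbb R^{q^2}$. Their Gram matrix divided by $q+1$ is a projection $P$. Nonparallel lines meet in exactly one point, so
$$\lambda(q^2)\ge\frac{\mathbf 1^\top|P|\mathbf 1}{n}\ge\frac{q^2\cdot q(q+1)\cdot(q-1)^2/q}{(q+1)\,n}\ge q-3 .$$
Finally, $\lambda$ is increasing and the ratio of consecutive primes tends to $1$. ∎

## 3 Homophily-based model

**Definition 3.1 (Homophily-based model [1]).** For $X(0)\in\mathcal S_{\text{nz-row}}$,
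$$X(t+1)=R(t)^{-1}X(t)X(t)^\top,\qquad R(t)=\operatorname{diag}(|X(t)|\mathbf 1).\tag{2}$$

If a projection $P$ satisfies $|P|\mathbf 1=\rho\mathbf 1$ with $\rho>0$, then $X(t)=\rho^{-t}P$ solves (2). We first show that requiring exactly equal row sums costs nothing.

**Proposition 3.2 (Self-similar solutions).** For every $k\ge1$ and $\eta>0$, some projection $P$ of rank $k$ satisfies $|P|\mathbf 1=\rho\mathbf 1$ with $\rho>\lambda(k)-\eta$.

*Proof.* The case $k=1$ is trivial. For $k\ge2$, Lemma 2.2(ii) provides a projection $P=UU^\top$ of rank exactly $k$ with $\|\,|P|\,\|>\max\{1,\lambda(k)-\eta\}$. A generic projection of this size and rank has no zero entry, and any $k$ of its vectors $u_i$ are independent.

Perturb $P$ to be generic and split each $u_i$ into a *cluster* of $k$ copies. Then perturb again, without changing any sign, so that each cluster is a basis of $\mathbb R^k$. Small perturbations preserve the norm inequality. Let $\sigma=\operatorname{sign}P$, and let $|P|v=\rho v$ with $v$ positive.

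We claim that $P'\mapsto(\sigma\circ P')v$, where $\circ$ is the entrywise product, is a submersion at $P$ on the manifold of rank-$k$ projections. Let $f$ be orthogonal to the range of its derivative. Then the symmetric matrix $Q_{ij}=\sigma_{ij}(f_iv_j+v_if_j)$ is orthogonal to the tangent space. This means $QU=UB$ with $B=U^\top QU$ symmetric. Setting $x_i=u_i/v_i$, row $i$ of this equation reads
$$Bx_i=\frac{f_i}{v_i}z_i+z_i',\qquad z_i=\sum_j\sigma_{ij}v_ju_j,\qquad z_i'=\sum_j\sigma_{ij}f_ju_j.\tag{3}$$

The vectors $z_i,z_i'$ are constant on each cluster, and $x_i^\top z_i=\rho$. So the differences of the $x_i$ within a cluster span $z_i^\perp$, and $B$ maps them into $\mathbb Rz_i$. Therefore the quadratic form $x^\top Bx$ vanishes on each hyperplane $z_i^\perp$.

Since $\rho>1$, some triple has $\sigma_{ab}\sigma_{bc}\sigma_{ca}=-1$; otherwise $|P|$ would be similar to $P$. No two of these three rows of $\sigma$ agree up to sign. Hence $|x_a^\top z_b|<\rho=x_a^\top z_a$, and likewise for every ordered pair in the triple. So $z_a,z_b,z_c$ are pairwise nonparallel.

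A quadratic form that vanishes on three distinct hyperplanes is zero, so $B=0$. Multiplying (3) by $u_i^\top$ now gives $|P|f=-\rho f$. Perron's theorem forces $f=0$, which proves the claim.

By the implicit function theorem, every $v'$ near $v$ satisfies $|P'|v'=\rho v'$ for some rank-$k$ projection $P'$ near $P$. Choose $v_i'=\sqrt{m_i/m}$ with positive integers $m_i,m$. Splitting $P'$ with multiplicities $m_i$ turns $v'$ into a constant vector. ∎

To bound arbitrary solutions, we normalize them backward in time.

**Proposition 3.3 (Backward normalization).** Fix a solution of (2) and a time $t_1$. Define positive diagonal matrices $D(t)=\operatorname{diag}(d(t))$ by
$$D(t_1)=n|X(t_1)|_{\max}I,\qquad D(t)^2=R(t)D(t+1)\quad(0\le t<t_1),$$
and let $C(t)=D(t)^{-1}X(t)$. Then $\|C(t)\|\le1$ for $t\le t_1$. Moreover, for $t<t_1$,
$$(|C(t)|\mathbf 1)_i=\frac{d_i(t)}{d_i(t+1)},\qquad C(t+1)=D(t)^{-1}\,C(t)C(t)^\top D(t).\tag{4}$$

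*Proof.* Let $T(t)=X(t)X(t)^\top$, so that $T(t+1)=R(t)^{-1}T(t)^2R(t)^{-1}$. Clearly $T(t_1)\preceq D(t_1)^2$. If $T(t+1)\preceq D(t+1)^2$, then $T(t)^2\preceq D(t)^4$, and Löwner–Heinz gives $T(t)\preceq D(t)^2$. This proves the norm bound by backward induction.

The first identity in (4) is the definition of $D(t)$. Both sides of the second equal $D(t)^{-2}T(t)$. ∎

Each step is thus described by a contraction that is diagonally similar to a semidefinite matrix. It need not be symmetric, so Lemma 2.2(i) does not bound its row sums. The next lemma bounds the effect of asymmetry by a term that telescopes in time. Write
$$\ell(C)=\frac1n\sum_i\log(|C|\mathbf 1)_i .$$

**Lemma 3.4 (One-step inequality).** There is an absolute constant $k_0$ with the following property. Let $k\ge2$, and choose $\Lambda,\Delta$ in one of two ways, where $\kappa=k-\Lambda^2$:

(a) $\Lambda=\delta(k)$ and $\Delta=1/\big(4(\Lambda-\sqrt\kappa)\big)$;

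(b) $k\ge k_0$, $\Lambda=\lambda(k)$ and $\Delta=1/(4\Lambda)$.

Let $0\preceq A\preceq I$ have rank at most $k$, and let $h\in\mathbb R^n$. Suppose the matrix $C_{ij}=A_{ij}e^{h_j-h_i}$ has no zero row and satisfies $\|C\|\le1$. Then
$$\ell(C)\le\log\Lambda+\frac\Delta\Lambda\big(\|C\|_F^2-\operatorname{tr}A\big).\tag{5}$$

*Proof. Step 1: the constants.* In both cases,
$$0\le\kappa\le\frac{\Lambda^2}4,\qquad \frac14\le\Lambda\Delta\le\frac12,\qquad \lambda(j)\le\Lambda-\Delta(k-j)\quad(0\le j\le k).\tag{6}$$
In case (b) this follows from Lemma 2.2 once $k_0$ is large.

In case (a), put $s=\sqrt{k+2}$. Then $\kappa=2(k-1)/(s+1)^2\le k/5$, which gives the first two statements. The function $\delta$ is concave and positive on $[0,\infty)$, with
$$\delta'(k)=\frac{1+2(s+1)^{-2}}{2s}.$$
By (1), the third statement therefore follows from $4\delta'(k)(\Lambda-\sqrt\kappa)\ge1$. For $k=2,\dots,6$, the left side exceeds $1.05,\ 1.06,\ 1.10,\ 1.14,\ 1.18$ respectively. For $k\ge7$, the inequality $\sqrt{2s^2-6}\le(3s-1)/2$ gives $\Lambda-\sqrt\kappa\ge s-\frac32\ge\frac s2$, which suffices.

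*Step 2: notation.* Let $\mathbb E$ denote the uniform average over an index $i$ or a pair $(i,j)$. For vectors let $\langle f,f'\rangle=\mathbb E f_if_i'$, and let a kernel act by $(Kf)_i=\frac1n\sum_jK_{ij}f_j$. Define the kernels
$$K_{ij}=n|A_{ij}|,\quad M_{ij}=K_{ij}\cosh(h_i-h_j),\quad N_{ij}=K_{ij}\sinh(h_i-h_j),\quad H=M-N.$$
Then $H_{ij}=n|C_{ij}|$. Put $u=|C|\mathbf 1$ and $\bar u=\mathbb Eu=\mathbb EM$. Also put
$$x=k-\operatorname{tr}A,\qquad y=\operatorname{tr}A-\operatorname{tr}A^2,\qquad g=\|C\|_F^2-\operatorname{tr}A .$$
The eigenvalues of $A$ lie in $[0,1]$, so $0\le y\le x$. Since $\|C\|_F^2\le k$, we have $g\le x$.

With squares of kernels taken entrywise, $\mathbb EM^2+\mathbb EN^2=\|C\|_F^2$ and $\mathbb EM^2-\mathbb EN^2=\operatorname{tr}A^2$. Hence
$$2\,\mathbb EN^2=g+y\ge0,\qquad \mathbb EM^2=k-x+\tfrac12(g-y).$$
By Lemma 2.2(i) and (6), the operator $K$ has norm at most $\Lambda-\Delta x$.

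Suppose, for a contradiction, that (5) fails. Since $\log u_i\le\log\Lambda+u_i/\Lambda-1$, we get $\bar u>\Lambda+\Delta g$. Then $\bar u^2\ge2\Lambda\bar u-\Lambda^2>\Lambda^2+2\Lambda\Delta g$. Using $g\ge-y$ and (6),
$$\mathbb E(M-\bar u)^2<\kappa-x-\tfrac y2-\big(2\Lambda\Delta-\tfrac12\big)g\le\kappa-x.\tag{7}$$
In particular $x$, $y$ and $|g|$ are less than $\kappa$.

*Step 3: an identity.* Add a constant to $h$ so that $\tau_i=\tanh h_i$ has mean zero. Put
$$\phi_i=1/\cosh h_i,\qquad v=\mathbb E\tau^2,\qquad Z_{ij}=\tau_i-\tau_j .$$
Then $\mathbb E\phi^2=1-v$ and $\mathbb EZ^2=2v$. Moreover,
$$Z_{ij}=\phi_i\phi_j\sinh(h_i-h_j),\qquad 1-\tau_i\tau_j=\phi_i\phi_j\cosh(h_i-h_j).$$
It follows that $M_{ij}(1-\tau_i\tau_j)=K_{ij}\phi_i\phi_j+N_{ij}Z_{ij}$. Averaging gives
$$\bar u=\langle\phi,K\phi\rangle+\mathbb E[N_{ij}Z_{ij}]+\langle\tau,M\tau\rangle.\tag{8}$$
Because $\mathbb E\tau=0$, inequality (7) gives $|\langle\tau,M\tau\rangle|\le v\sqrt{\kappa-x}$.

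*Step 4: case (a).* By (6), $\sqrt{\kappa-x}\le\sqrt\kappa-x/(2\sqrt\kappa)\le\sqrt\kappa-\Delta x$. So (8) and Cauchy–Schwarz yield
$$\begin{aligned}\bar u&\le(\Lambda-\Delta x)(1-v)+\sqrt{(g+y)v}+(\sqrt\kappa-\Delta x)v\\&=\Lambda-\Delta x+\sqrt{(g+y)v}-\frac v{4\Delta}\\&\le\Lambda-\Delta x+\Delta(g+y)\ \le\ \Lambda+\Delta g .\end{aligned}$$
This is a contradiction.

*Step 5: case (b).* Let $\varepsilon=\sqrt\kappa/\Lambda$, which tends to $0$ as $k\to\infty$. All implied constants below are absolute. Divide $K,M,N,H,u$ by $\Lambda$, keeping their names.

Now $K$ has norm at most $\rho:=1-x/(4\Lambda^2)=1+O(\varepsilon^2)$. Also $1-\varepsilon^2/4<\bar u\le\sqrt{1+\varepsilon^2}$ and $\mathbb EN^2\le\varepsilon^2$. With (7), this gives $\mathbb E(H-1)^2=O(\varepsilon^2)$.

Consider the three nonnegative quantities
$$s_1=\langle\phi,(\rho I-K)\phi\rangle,\qquad s_2=\tfrac12\mathbb E(N-Z)^2,\qquad s_3=\mathbb E(u-1-\log u),$$
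where $I$ is the identity operator. Identity (8) becomes
$$\mathbb E\log u=\rho-1+\tfrac12\mathbb EN^2-(s_1+s_2+s_3)+O(\varepsilon v).$$
Here $\rho-1+\frac12\mathbb EN^2=(g+y-x)/(4\Lambda^2)\le g/(4\Lambda^2)$. The failure of (5) says that $\mathbb E\log u>g/(4\Lambda^2)$. Therefore
$$v>0\qquad\text{and}\qquad s_1+s_2+s_3=O(\varepsilon v).\tag{9}$$

We now compute $\mathbb E[\tau u]$ in two ways. First, $(\sqrt u-1)^2\le u-1-\log u$ and $u-1=(\sqrt u-1)^2+2(\sqrt u-1)$. Thus
$$|\mathbb E[\tau u]|=|\mathbb E[\tau(u-1)]|\le s_3+2\sqrt{vs_3}=O(\sqrt\varepsilon\,v).\tag{10}$$

Second, the relations $1\pm\tau_i=\phi_ie^{\pm h_i}$ give
$$H_{ij}(1-\tau_i\tau_j)=K_{ij}\phi_i\phi_j-N_{ij}(1-\tau_i)(1+\tau_j).$$
Multiply by $\tau_i$ and average:
$$\mathbb E[\tau u]=\langle\tau^2,H\tau\rangle+\langle\tau\phi,K\phi\rangle-\mathbb E\big[N_{ij}\tau_i(1-\tau_i)(1+\tau_j)\big].$$

- The first term is $O(\varepsilon v)$, since $\mathbb E\tau=0$ and $\mathbb E(H-1)^2=O(\varepsilon^2)$.
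- The second term is $\rho\,\mathbb E[\tau\phi^2]+O(\sqrt{vs_1})=-\rho\,\mathbb E\tau^3+O(\sqrt{vs_1})$, by Cauchy–Schwarz for the semidefinite operator $\rho I-K$.
- In the last average, replacing $N$ by $Z$ costs $O(\sqrt{vs_2})$. The resulting average equals $v-\mathbb E\tau^3+v^2$.

By (9), $\mathbb E[\tau u]=-v-v^2+O(\sqrt\varepsilon\,v)$. Since $v>0$, this contradicts (10) once $k_0$ is large enough. ∎

**Theorem 3.5 (Fastest decay under homophily).** Let $\Lambda=\lambda(k)$ if $k\ge k_0$, and $\Lambda=\delta(k)$ otherwise.

(i) Let $X(0)\in\mathcal S_{\text{nz-row}}$ have rank at most $k$, and let $\mu$ be the geometric mean of the Euclidean norms of its rows. Then, for all $t\ge0$,
$$|X(t)|_{\max}\ge\frac{\mu}{3n}\,\Lambda^{-\min\{t,\,t_b\}}.$$
In particular, if $t_b<\infty$, the limit $\alpha bb^\top$ has $\alpha\ge\frac{\mu}{3n}\Lambda^{-t_b}$.

(ii) The supremum of the decay factors, over all $n$ and all such $X(0)$, lies in $[\lambda(k),\delta(k)]$. It equals $\lambda(k)$ for all $k\ge k_0$ and for $k=1,2,3,7,23$.

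*Proof.* Fix $t_1$ and apply Proposition 3.3. Since $d_i(0)\ge\|X_{i*}(0)\|_2$, the first identity in (4) gives
$$\log\frac{\mu}{n|X(t_1)|_{\max}}\le\sum_{t=0}^{t_1-1}\ell(C(t)).$$
By Jensen's inequality, $\ell(C(t))\le\log\|\,|C(t)|\,\|\le\log\sqrt k$. This settles (i) for $k=1$.

Let $k\ge2$ and $m=\min\{t_1,t_b\}$. For $t\ge t_b$ we have $|C(t)|=\operatorname{diag}(b)C(t)\operatorname{diag}(b)$, so $\ell(C(t))\le0$. We may therefore assume $m\ge1$.

For $1\le t<m$, the second identity in (4) lets us apply Lemma 3.4 to $C(t)$ with $A=C(t-1)C(t-1)^\top$. As $\operatorname{tr}A=\|C(t-1)\|_F^2$, the error terms telescope. Using (6),
$$\sum_{t=0}^{m-1}\ell(C(t))\le m\log\Lambda+\log\frac{\sqrt k}\Lambda+\frac{\Delta k}\Lambda\le m\log\Lambda+\frac12\log\frac54+\frac58 .$$
The last two terms add up to less than $\log3$. This proves (i).

Statement (ii) follows from (i), Proposition 3.2 and (1). ∎

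**Remark 3.6 (Extremal groups).** For $k=2,3,7,23$ there are $k(k+1)/2$ equiangular lines in $\mathbb R^k$. The Gram matrix $X(0)$ of unit vectors along them gives $X(t)=\delta(k)^{-t}X(0)$. So the supremum is attained by groups of $3$, $6$, $28$ and $276$ agents. The first is the hostile triad, and the second comes from the diagonals of the icosahedron.

## 4 Influence-based model

**Definition 4.1 (Influence-based model [1]).** For $X(0)\in\mathcal S^+_{\text{rs-symm}}$,
$$X(t+1)=R(t)^{-1}X(t)^2,\qquad R(t)=\operatorname{diag}(|X(t)|\mathbf 1).\tag{11}$$

For $S\succeq0$ with positive diagonal, define
$$\vartheta(S)=\min\{\operatorname{tr}D: D\text{ diagonal},\ S\preceq D\}.$$
This is the dual of the semidefinite relaxation [17] of $\max_{b\in\{\pm1\}^n}b^\top Sb$, the problem of finding the best split into two factions.

**Lemma 4.2 (Total intensity and faction value).** If such an $S$ has rank at most $k$, then
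$$\vartheta(S)\le\mathbf 1^\top|S|\mathbf 1\le\lambda(k,n)\,\vartheta(S).$$
The first inequality is an equality when $S$ is balanced.

*Proof.* Diagonal dominance gives $S\preceq\operatorname{diag}(|S|\mathbf 1)$, which is the first inequality.

Let $S\preceq D$, and put $A=D^{-1/2}SD^{-1/2}$ and $w=D^{1/2}\mathbf 1$. By Lemma 2.2(i), $\mathbf 1^\top|S|\mathbf 1=w^\top|A|w\le\lambda(k,n)\operatorname{tr}D$. If $\operatorname{sign}S=bb^\top$, then $\mathbf 1^\top|S|\mathbf 1=b^\top Sb\le\operatorname{tr}D$. ∎

**Theorem 4.3 (Fastest decay under influence).** Let $1\le k\le n$.

(i) If $X(0)\in\mathcal S^+_{\text{rs-symm}}$ has rank at most $k$, then, for all $t\ge1$,
$$|X(t)|_{\max}\ge\frac{\min_iX_{ii}(1)}{n}\,\lambda(k,n)^{-\min\{t,\,t_b\}}.$$

(ii) Some such $X(0)$ gives $X(t)=\lambda(k,n)^{-t}X(0)$.

Hence the largest decay factor is exactly $\lambda(k,n)$, and its supremum over $n$ is $\lambda(k)$.

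*Proof.* (i) Choose a positive diagonal $\Gamma(0)$ with $\Gamma(0)X(0)$ symmetric. Put $\Gamma(t+1)=\Gamma(t)R(t)$ and $S(t)=\Gamma(t)X(t)$. Then (11) becomes
$$S(t+1)=S(t)\Gamma(t)^{-1}S(t),\qquad \Gamma(t+1)=\operatorname{diag}(|S(t)|\mathbf 1).$$
So for $t\ge1$ the matrix $S(t)$ is positive semidefinite, with positive diagonal and rank at most $k$. Define
$$V(t)=\vartheta(S(t))\big/\operatorname{tr}\Gamma(t).$$

Suppose $S(t+1)\preceq D$ with $D$ diagonal. Writing $S,\Gamma$ for the values at time $t$, we get $(\Gamma^{-1/2}S\Gamma^{-1/2})^2\preceq\Gamma^{-1}D$. Löwner–Heinz gives $S\preceq(\Gamma D)^{1/2}$. By Cauchy–Schwarz,
$$\vartheta(S(t))^2\le\operatorname{tr}\Gamma(t)\cdot\vartheta(S(t+1)),\qquad\text{that is,}\qquad V(t+1)\ge V(t)\,\frac{\vartheta(S(t))}{\mathbf 1^\top|S(t)|\mathbf 1}.$$
By Lemma 4.2, the last fraction is at least $1/\lambda(k,n)$, and it equals $1$ for $t\ge t_b$. The same lemma gives $V(t)\le n|X(t)|_{\max}$. Finally, $\vartheta(S)\ge\operatorname{tr}S$ gives $V(1)\ge\min_iX_{ii}(1)>0$.

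(ii) Take a projection attaining $\lambda(k,n)$. Keep an irreducible diagonal block that attains the same value, and split one of its vectors to restore the size $n$. The resulting projection $P$ has positive diagonal, and $|P|v=\lambda(k,n)v$ for a positive vector $v$.

Let $X(0)=\operatorname{diag}(v)^{-1}P\operatorname{diag}(v)$. This matrix lies in $\mathcal S^+_{\text{rs-symm}}$, with $\gamma_i=v_i^2$. It is idempotent, and each of its rows has $\ell_1$-norm $\lambda(k,n)$. Hence each step of (11) divides it by $\lambda(k,n)$. ∎

## 5 Further discussion

### 5.1 Appraisal matrices of arbitrary rank

**Proposition 5.1 (Dependence on group size).** In both models, every decay factor is at most $(1+\sqrt n)/2$. This value is attained when $n$ is a power of $4$.

*Proof.* For a projection $P$, the matrix $2P-I$ is orthogonal and $|P|\le(I+|2P-I|)/2$ entrywise. So $\lambda(n,n)\le(1+\sqrt n)/2$, and Theorem 4.3 covers (11).

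For (2), we have $X_{ii}(t+1)=\|X_{i*}(t)\|_2^2/\|X_{i*}(t)\|_1$. Every vector satisfies $\|z\|_1\|z\|_\infty\le\frac{1+\sqrt n}2\|z\|_2^2$, because $\frac{1+\sqrt n}2$ is the top eigenvalue of the symmetric part of $e_1\mathbf 1^\top$. This gives the bound.

For $n=4^m$, let $Q=(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes m}$. Then $P=(I+Q/\sqrt n)/2$ is a projection with $|P|\mathbf 1=\frac{1+\sqrt n}2\mathbf 1$. ∎

### 5.2 Coevolving appraisals and opinions

In the model of Liu et al. [6], opinions $Y\in\mathbb R^{n\times m}$ on $m$ issues generate appraisals by homophily, and are then updated by influence. Eliminating the appraisals gives
$$Y(t+1)=\operatorname{diag}(|T(t)|\mathbf 1)^{-1}T(t)Y(t),\qquad T(t)=Y(t)Y(t)^\top .$$

**Theorem 5.2 (Fastest decay of opinions).** If $Y(0)$ has no zero row, then
$$\|Y(t)\|\ge n^{-1/2}\|Y(0)\|_F\,\lambda(m,n)^{-t}.$$
For every $m\ge1$, the supremum of the decay factors of $Y$, over all $n$ and all such $Y(0)$, is $\lambda(m)$.

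*Proof.* With $R=\operatorname{diag}(|T(t)|\mathbf 1)$, we have $T(t+1)=R^{-1}T(t)^3R^{-1}$. So the diagonal of $T$ stays positive.

If $T(t+1)\preceq D$ with $D$ diagonal, Löwner–Heinz gives $T(t)\preceq(R^2D)^{1/3}$. By Hölder's inequality and Lemma 4.2,
$$\vartheta(T(t))^3\le(\operatorname{tr}R)^2\,\vartheta(T(t+1))\le\lambda(m,n)^2\,\vartheta(T(t))^2\,\vartheta(T(t+1)).$$
The bound follows, since $\|Y\|_F^2\le\vartheta(YY^\top)\le n\|Y\|^2$.

For sharpness, take $P=UU^\top$ from Proposition 3.2. Then $Y(t)=\rho^{-t}U$ is a solution. ∎

### 5.3 Random initial appraisals

The extremal solutions are highly structured. However, a large Gaussian group under homophily also loses a power of $n$ per step, for logarithmically many steps.

**Theorem 5.3 (Typical loss of intensity).** There are constants $c,c'>0$ such that the following holds. If $X(0)$ has independent standard Gaussian entries, then with probability tending to $1$ the solution of (2) satisfies
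$$\log_2|X(t)|_{\max}=-\tfrac12\,t\log_2n+\tfrac38\,t^2+O(\log n)\qquad(1\le t\le c'\log n),$$
and $\lim_{t\to\infty}|X(t)|_{\max}\le e^{-c\log^2n}$.

*Proof.* Let $W=X(0)X(0)^\top/(4n)$. With probability tending to $1$, we have $\|W\|\le1+n^{-1/4}$ [20], and the spectral distribution of $W$ is within Kolmogorov distance $n^{-1/10}$ of the Marchenko–Pastur law on $[0,1]$ [21]. That law has moments
$$m_p=\frac{4^{-p}}{p+1}\binom{2p}p\asymp p^{-3/2}.$$

The law of $W$ is invariant under orthogonal conjugation. Concentration on the sphere and a union bound therefore give $(W^p)_{ii}=m_p+O(n^{-1/10})$ for all $i$ and all $p\le2n^{1/30}$.

For $p\le n^{1/30}$, the off-diagonal part of row $i$ of $W^p$ thus has squared length $m_{2p}-m_p^2+O(n^{-1/10})$. Its direction is uniformly distributed. By concentration again, its $\ell_1$-norm is $\sqrt{2n/\pi}\,(1+O(n^{-1/4}))$ times its length. So, with probability tending to $1$, for all such $i$ and $p$,
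$$\|W^p\|\le2,\qquad\|(W^p)_{i*}\|_2=O(p^{-3/4}),\qquad\|(W^p)_{i*}\|_1=\sqrt n\,\sigma_p\big(1+O(n^{-1/20})\big),$$
where $\sigma_p^2=\frac2\pi(m_{2p}-m_p^2)\asymp p^{-3/2}$.

With $p=2^{t-1}$, write $X(t)=a_t(W^p+E_t)$, where $a_1=4\sqrt{\pi/2}$ and $a_{t+1}=a_t/(\sqrt n\,\sigma_p)$. Put
$$\zeta_t=n^{-1/20}+\|E_t\|+p^{3/4}\max_i\|(E_t)_{i*}\|_2 .$$
With high probability all rows of $X(0)$ have $\ell_1$-norm $n\sqrt{2/\pi}\,(1+O(n^{-1/4}))$. Hence $\zeta_1=O(n^{-1/20})$.

While $\zeta_t$ is small, $R_{ii}(t)=a_t\sqrt n\,\sigma_p(1+O(\zeta_t))$. Therefore
$$W^{2p}+E_{t+1}=(I+\Theta)\big(W^{2p}+W^pE_t^\top+E_t(W^p+E_t)^\top\big),$$
with $\Theta$ diagonal and $\|\Theta\|=O(\zeta_t)$. Using $\|(AB)_{i*}\|_2\le\|A_{i*}\|_2\|B\|$, we obtain $\zeta_{t+1}\le L\zeta_t$ for an absolute constant $L$. For small $c'$, it follows that $\zeta_t=o(1)$ throughout $t\le c'\log n$.

In that range, $a_t\sigma_p/(2\sqrt n)\le|X(t)|_{\max}\le3a_t$. The recursion for $a_t$ now gives the stated formula. Evaluating it at $t=\lfloor c'\log n\rfloor$ and using monotonicity of the max norm bounds the limit. ∎

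The Monte Carlo study in [1] tests for non-vanishing appraisals with the fixed threshold $10^{-3}$. By Theorem 5.3, a large Gaussian group fails any such fixed test with high probability, whether or not it becomes balanced. Simulations of large groups should test sign patterns instead.

## 6 Conclusion

Projection constants measure how fast an unbalanced group can lose its appraisals. For the influence-based model on $\mathcal S^+_{\text{rs-symm}}$, the correspondence is exact for every rank and group size. Taking the supremum over group sizes, it is exact for the appraisal–opinion model with any number of issues, and for the homophily-based model in all but finitely many ranks.

Two questions remain. For homophily in ranks below $k_0$ other than $1,2,3,7,23$, we have only placed the answer in $[\lambda(k),\delta(k)]$, and we have not computed $k_0$. For Gaussian initial appraisals, we have bounded the final intensity only from above.
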